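# Bit-Flip Diffusion Samples Ising Spin Glasses up to Half the Shattering Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the Ising $p$-spin glass, Gaussian and masked diffusions meet a first-order phase transition at inverse temperature $\beta=O(p^{-1/2})$. The Gibbs measure is predicted to shatter only at $\beta\sim\sqrt{2\log p/p}$. We show that a change of noise closes this gap up to a factor of two. For large $p$ and $\beta\le(1-o_p(1))\sqrt{\log p/(2p)}$, uniform (bit-flip) diffusion followed by a rejection step samples the Gibbs measure in polynomial time, with vanishing total variation error. The denoiser is a convex program, and its error along the noise path is controlled by an area bound on posterior correlations. The constant is optimal for memoryless noise: above it, state evolution has a first-order transition along every path of binary-input channels.

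## 1 Introduction

A Markov chain sampler moves on the target measure itself, so its cost depends on the bottlenecks of that measure. A diffusion sampler reverses a noising process, so its cost depends on a family of denoising problems. Every noise gives the same target when denoising is exact, but the denoising problems can differ greatly in difficulty.

The Ising $p$-spin glass is a standard test case. Efficient sampling is expected to be possible up to the shattering threshold $\beta_{\rm sh}\sim\sqrt{2\log p/p}$, above which the Gibbs measure splits into exponentially many clusters [4]. All rigorous samplers that we know of require $\beta=O(p^{-1/2})$ [1–3], which is a vanishing fraction of $\beta_{\rm sh}$.

Ghio, Dandi, Krzakala and Zdeborová [5] traced the failure of diffusion and autoregressive samplers to a first-order transition along the noise path. They treat Gaussian noise and the revealing of coordinates, which leaves a question open.

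> **Can another noise carry diffusion sampling to the scale of the shattering threshold, and how far can the best memoryless noise go?**

A scalar recursion explains the answer. Suppose that the noise reveals each spin through a channel $W$. The interactions then act as an additional Gaussian channel, whose signal-to-noise ratio solves
$$\gamma=p\beta^2\,(1-\mathrm{mmse}_W(\gamma))^{p-1}.$$
The interactions begin to matter when the error is of order $1/p$.

Masked and Gaussian noise concentrate this error on a few undecided coordinates. Further evidence resolves these coordinates quickly, which makes the recursion unstable. Bit flips spread the error evenly. Each coordinate carries a field of size about $\frac12\log p$, and weaker evidence almost never overturns it.

We make three contributions:

- **Sampling.** We give a polynomial-time sampler, accurate in total variation, for $p\beta^2\le(\frac12-\eta)\log p$.
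- **Optimality.** For $p\beta^2\ge(\frac12+\eta)\log p$, every memoryless noise path has a first-order transition.
- **Separation.** Masked and Gaussian noise already have one for $p\beta^2>2e$.

## 2 Background

### 2.1 Notation

Fix $p\ge3$ and $\beta>0$. Put $c=p\beta^2$ and $\lambda^2=c/\binom{n-1}{p-1}$. For each $p$-subset $e\subseteq[n]$, let $G_e$ be an independent standard Gaussian, and write $v_e=\prod_{i\in e}v_i$. The model is
$$H(v)=\lambda\sum_eG_ev_e,\qquad \mu_G(x)\propto e^{H(x)},\quad x\in\{\pm1\}^n,$$
so that $\operatorname{Var}H(x)=\beta^2n$. We write $q(v)=\|v\|^2/n$. Unmarked norms are Euclidean or Frobenius, and running times count real arithmetic operations.

In the *planted model*, $X$ is uniform on $\{\pm1\}^n$ and $G_e=\lambda X_e+G^0_e$, with $G^0$ standard Gaussian. The law of $X$ given $G$ is then $\mu_G$. The planted law of $G$ has density $\hat Z=2^{-n}e^{-\beta^2n/2}\sum_xe^{H(x)}$ with respect to the original law.

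**Lemma 2.1 (Planting).** *If $\beta^2<1/4$, then $\hat Z\to1$ in $L^2$ under the original law. Hence the two laws of $G$ are $o(1)$ apart in total variation.*

The proof is in Appendix A.1. We work in the planted model from now on.

### 2.2 Bit-Flip Diffusion

Let $Y(0)=X$, and flip each coordinate independently at rate one. Write
$$\rho=e^{-2t},\qquad \varepsilon=(1-\rho)/2,\qquad \ell=\operatorname{atanh}\rho,\qquad Y=Y(t).$$
The posterior mean $m=\mathbb E[X\mid G,Y]$ satisfies $m_i=\tanh(\ell Y_i+h_i)$. Here $h_i$ is the *extrinsic field*, defined by $\tanh h_i=\mathbb E[X_i\mid G,Y_{-i}]$. Given $G$, the time-reversed process flips coordinate $i$ at rate
$$r_i=\mathbb E[e^{-2\ell X_iY_i}\mid G,Y]=\frac{1-\rho Y_i\tanh h_i}{1+\rho Y_i\tanh h_i}.\tag{1}$$

Let $\mathsf P$ be the law of the path on $[t_0,T]$ given $G$. Let $\mathsf Q$ be the law of a reverse process that starts uniform at time $T$ and uses rates $\hat r_i>0$. The likelihood formula for jump processes gives the standard identity (see [8])
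$$\mathrm{KL}(\mathsf P\|\mathsf Q)=\mathrm{KL}(\mathsf P_T\|\mathrm{Unif})+\int_{t_0}^T\sum_i\mathbb E_{\mathsf P}\Big[r_i\log\frac{r_i}{\hat r_i}-r_i+\hat r_i\Big]dt.\tag{2}$$
Thus only marginal posteriors need to be computed, and only on average over $t$. A second area formula shows that correlations are small on average over $t$.

**Lemma 2.2 (Area bound).** *For any joint law of $X\in\{\pm1\}^n$ and side information $G$,*
$$\int_0^\infty\rho^2e^{2\ell}\,\mathbb E\|\operatorname{Cov}(X\mid G,Y(t))\|^2\,dt\le4n.$$

The proof is in Appendix A.2. We apply the lemma to the *cavity system*, obtained by deleting spin $n$, its observation $Y_n$, and all $G_e$ with $n\in e$. Let $\operatorname{Cov}^0$ be the posterior covariance of this system, and put $\chi_t=n^{-2}\mathbb E\|\operatorname{Cov}^0\|^2$. Then
$$\int_0^\infty\rho^2e^{2\ell}\,n\chi_t\,dt\le4.\tag{3}$$

### 2.3 State Evolution

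Let $W$ be a channel with uniform input $\xi\in\{\pm1\}$. Let $\mathrm{mmse}_W(\gamma)$ be the minimum mean-square error for estimating $\xi$ from the output of $W$ together with $\gamma\xi+\sqrt\gamma Z$, where $Z$ is standard Gaussian.

**Definition 2.3 (First-order transition).** Let $\gamma_W$ be the least fixed point of the nondecreasing map
$$S_W(\gamma)=c\,(1-\mathrm{mmse}_W(\gamma))^{p-1},\qquad\gamma\in[0,c].$$
A family $(W_t)$ running from a perfect channel to a useless one has a *first-order transition* if the values $\gamma_{W_t}$ omit a nonempty open subinterval of $(0,c)$.

The number $\gamma_W$ describes approximate message passing with side information $W$. It equals $c$ for a perfect channel and $0$ for a useless one. A jump between these values is the obstruction studied in [5].

## 3 The Sampling Threshold

This section states the two main results and then compares the three common noises.

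### 3.1 Main Results

**Theorem 3.1 (Sampling).** *For every $\eta\in(0,\frac12)$ there is $p_0$ such that the following holds whenever $p\ge p_0$ and $p\beta^2\le(\frac12-\eta)\log p$. The algorithm of Section 4 runs in expected time $n^{p+O(1)}$, and its output law $\nu_G$ satisfies*
$$\lim_{n\to\infty}\mathbb E\,\|\nu_G-\mu_G\|_{\rm TV}=0.$$

By Lemma 2.1, the expectation may be taken under either law of $G$. The input has $\binom np$ entries, so the running time is polynomial in the input size. The proof is in Appendix A.3.

**Theorem 3.2 (No memoryless noise goes further).** *For every $\eta\in(0,\frac12)$ there is $p_0$ such that the following holds whenever $p\ge p_0$ and $p\beta^2\ge(\frac12+\eta)\log p$. No binary-input channel $W$ satisfies*
$$(\tfrac12+\tfrac\eta2)\log p<\gamma_W<(\tfrac12+\tfrac{3\eta}4)\log p.$$
*In particular, every noise path has a first-order transition.*

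The channel may be asymmetric and may have any output alphabet. The proof is in Appendix A.4. The two theorems meet at $\beta=\sqrt{\log p/(2p)}$, which is asymptotically $\beta_{\rm sh}/2$.

### 3.2 Special Cases

**Masked and Gaussian diffusion.** Here $W_t$ is an erasure channel or an additive Gaussian channel.

**Proposition 3.3.** *For every $p\ge3$ and $p\beta^2>2e$, both paths have a first-order transition.*

**Uniform diffusion.** Here $W_t$ flips its input with probability $\varepsilon$.

**Proposition 3.4.** *Under the hypotheses of Theorem 3.1, $S'_{W_t}\le\frac12$ on $[0,c]$ for every $t$. The fixed point is therefore unique and continuous in $t$.*

These propositions are proved in Appendices A.4 and A.5.

## 4 Implementation

### 4.1 A Convex Denoiser

We estimate only the extrinsic fields and insert the known channel through (1), using the parametrization of [6]. The estimate comes from the Thouless–Anderson–Palmer (TAP) map
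$$\Gamma(v)=\nabla H(v)-b(q(v))\,v,\qquad b(q)=c(p-1)q^{p-2}(1-q).$$

**Lemma 4.1 (TAP residual).** *Let $\Delta=h-\Gamma(m)$. For all $p\ge3$ and $\beta>0$, there is $C$ such that $\mathbb E\|\Delta\|^2\le C(1+n\chi_t)$ for every $t>0$.*

For constants $\omega,\zeta>0$ depending only on $\eta,p,\beta$, define
$$F(v)=\sum_i\int_0^{v_i}\operatorname{atanh}s\,ds-\ell\,Y\cdot v-H(v)+\frac n2\int_0^{q(v)}b(s)\,ds+\frac\zeta{2n}(Y\cdot v-\rho n)^2.$$
Set $\varepsilon_0=(\log p)^2/p$ and $\sigma=p^{-\eta^2/10}$. We minimize $F$ over a convex set $\mathcal K$ that depends on the noise level.

If $\varepsilon>\varepsilon_0$, take $\mathcal K=\{v\in[-1,1]^n:q(v)\le1-\varepsilon_0\}$.

If $\varepsilon\le\varepsilon_0$, compute the one-step estimate $u=\tanh(\ell Y+\nabla H(\rho Y))$ and take
$$\mathcal K_0=\{v\in[-1,1]^n:\ |Y\cdot v-\rho n|\le\omega n,\ \ \|v-\rho Y\|^2\le\sigma^8n/p\},$$
$$\mathcal K=\{v\in\mathcal K_0:\ \|v-u\|_1\le\sigma n/p\}.$$

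**Lemma 4.2 (Convexity).** *Under the hypotheses of Theorem 3.1, one can choose $\omega,\zeta$ so that the following statements hold with probability $1-O(1/n)$ at each $t>0$, with a constant independent of $t$.*

1. *$F$ is $\frac14$-strongly convex on $\mathcal K$, and $\mathcal K$ contains a cube of side $\Omega(1)$.*
2. *If $\|\Delta\|\le\omega\sqrt n$, then $m\in\mathcal K$.*

When the first statement holds, the ellipsoid method finds $\hat v\in\mathcal K$ with $F(\hat v)\le\min_{\mathcal K}F+1$ in time $n^{p+O(1)}$. We always stop it after that time, and set $\hat v=0$ if it has found no point of $\mathcal K$.

**Proposition 4.3 (Denoising error).** *Under the same hypotheses, $\mathbb E\|\Gamma(\hat v)-h\|^2\le C(1+n\chi_t)$ for every $t>0$.*

These three results are proved in Appendices A.6–A.8.

### 4.2 Reverse Process and Rejection

Let $t_0=n^{-2}$, $T=\log n$ and $L=(\log n)^{2/3}$. Define $\hat r_i$ by the last expression in (1), with $h_i$ replaced by $\Gamma_i(\hat v)$ clipped to $[-L,L]$. When computing $\hat r_i$, round $t$ to a grid of mesh $n^{-10}$.

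One trial has three steps.

1. Draw $Y(T)$ uniformly, and run the reverse process with rates $\hat r_i$ down to time $t_0$.
2. Compute the weight
$$w=\exp\Big(H(Y(t_0))-\frac{\beta^2n}2+\int_{t_0}^T\sum_i(\hat r_i-1)\,dt\Big)\Big/\prod_{\rm jumps}\hat r,$$
where each jump contributes the rate at which it occurred.
3. Accept $Y(t_0)$ with probability $\min(1,w/\sqrt n)$.

The algorithm runs $n$ trials and returns the first accepted point. If there is none, it returns an arbitrary point. A trial has at most $nTe^{2L}$ jumps in expectation, which gives the stated running time.

## 5 Limitations

We do not reach $\beta_{\rm sh}$, and sampling between $\beta_{\rm sh}/2$ and $\beta_{\rm sh}$ remains open. Theorem 3.2 concerns state evolution for memoryless noise chosen independently of the couplings. It is not a lower bound against all algorithms.

Both theorems require large $p$. We have not optimized the polynomial running time, and our bound on the total variation error tends to zero slowly.

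## 6 Related Work

The closest algorithmic result is that of El Alaoui, Montanari and Sellke [3]. They sample Ising $p$-spin models by Gaussian diffusion in normalized Wasserstein distance, and we follow their use of planting. Glauber dynamics is known to mix rapidly at sufficiently high temperature [1, 2]. Theorem 3.1 enlarges these ranges of $\beta$ by a factor of order at least $\sqrt{\log p}$, and it holds in total variation.

Gaussian diffusion also gives total variation guarantees for spherical models [9] and for the Sherrington–Kirkpatrick model [10]. The latter work corrects an approximate diffusion by rejection with path weights, which are also the basis of annealed importance sampling [16]. Gaussian and masked noise are compared in [5, 11]. Proposition 3.3 is an explicit form of the obstruction found in [5].

Area theorems for general channels appear in [7]. Aharoni and Pfister [6] extend them to mismatched denoisers and separate the extrinsic prediction from the channel. Lemma 2.2 is a bit-flip version of the correlation bounds in [12, 13]. Lemma 4.1 uses the cavity method [14]. The use of Gaussian conditioning and the Sudakov–Fernique inequality to prove TAP convexity is due to Celentano [15].

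## 7 Conclusion

For the Ising $p$-spin glass, the choice of noise changes the order of the inverse temperature that diffusion can reach. Bit flips reach half the shattering threshold, and every memoryless path has a first-order transition beyond that point. Noise that depends on the couplings is a natural candidate for the remaining factor of two.

## References

[1] A. Adhikari, C. Brennecke, C. Xu, H.-T. Yau. Spectral gap estimates for mixed $p$-spin models at high temperature. *Probab. Theory Relat. Fields*, 2024.

[2] N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. *SODA*, 2024.

[3] A. El Alaoui, A. Montanari, M. Sellke. Sampling from mean-field Gibbs measures via diffusion processes. arXiv:2310.08912.

[4] A. El Alaoui. Near-optimal shattering in the Ising pure $p$-spin and rarity of stable local optima. arXiv:2412.03511.

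[5] D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *PNAS*, 2024.

[6] Z. Aharoni, H. D. Pfister. Conservation laws for diffusion models. arXiv:2607.10067.

[7] C. Méasson, A. Montanari, T. Richardson, R. Urbanke. The generalized area theorem and some of its consequences. *IEEE Trans. Inf. Theory*, 2009.

[8] A. Lou, C. Meng, S. Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. *ICML*, 2024.

[9] B. Huang, A. Montanari, H. T. Pham. Sampling from spherical spin glasses in total variation via algorithmic stochastic localization. arXiv:2404.15651.

[10] E. Davies, H. Lee, J. S. Sandhu, J. Shi. Potential Hessian ascent III: Sampling the Sherrington–Kirkpatrick model at $\beta<1/2$. Preprint, 2026.

[11] A. Bhatt, M. Gupta, G. Kolossov, A. Montanari. Generating from discrete distributions using diffusions: Insights from random constraint satisfaction problems. arXiv:2603.20589.

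[12] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[13] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.

[14] M. Talagrand. *Mean Field Models for Spin Glasses, Volume I*. Springer, 2011.

[15] M. Celentano. Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. *Ann. Probab.*, 2024.

[16] R. Neal. Annealed importance sampling. *Stat. Comput.*, 2001.

[17] R. Vitale. Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.*, 2000.

[18] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

## Appendix A: Deferred Proofs

**Conventions.**

**(C1) Order of limits.** We fix $\eta$, then a large $p$ and $\beta$, then a small $\omega\le\sigma^8/p$ and a large $\zeta$. Finally we let $n\to\infty$. The constants in $C$ and $O(\cdot)$ never depend on $n$ or $t$. In the deterministic estimates of A.7, they do not depend on $\omega$ or $\zeta$ either.

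**(C2) Logarithms in $p$.** We write $a\lesssim a'$ if $a/a'$ is at most an absolute power of $\log p$. Thus $a\lesssim\sqrt\sigma$ implies that $a$ is arbitrarily small for large $p$.

**(C3) Gaussian tools.** We use the Gaussian Poincaré and concentration inequalities, together with two further facts.

- *Sudakov–Fernique* [17]. If centered Gaussian processes satisfy $\mathbb E(U_s-U_{s'})^2\le\mathbb E(V_s-V_{s'})^2$, then $\mathbb E\sup(U+f)\le\mathbb E\sup(V+f)$ for every deterministic $f$ bounded above.
- *Hypercontractivity* [18]. For $s\ge2$, the Gaussian noise operator with correlation $(s-1)^{-1/2}$ is a contraction from $L^2$ to $L^s$.

### A.1 Proof of Lemma 2.1

Under the original law, $\mathbb E\hat Z=1$ and $\mathbb E\hat Z^2=\mathbb Ee^U$, where $U=\lambda^2\sum_ex_e$ and $x$ is uniform. Since $\mathbb EU^2=\beta^2n\lambda^2\to0$, we have $U\to0$ in probability.

With $\bar x=n^{-1}\sum_i x_i$, we also have $U=\beta^2n\bar x^p+O(1)\le\beta^2n\bar x^2+O(1)$. For $a<\frac12$, the bound $\mathbb Ee^{an\bar x^2}\le(1-2a)^{-1/2}$ holds. Hence $e^U$ is bounded in $L^{3/2}$, and $\mathbb E\hat Z^2\to1$. ∎

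### A.2 Proof of Lemma 2.2

The posterior mean is a martingale in reversed time, and its squared norm is at most $n$. A flip of $Y_i$ reweights the posterior by $e^{-2\ell x_iY_i}=\cosh2\ell-x_iY_i\sinh2\ell$. The flip occurs at rate $r_i\le e^{2\ell}$ and changes $m_j$ by
$$-Y_i\sinh(2\ell)\operatorname{Cov}(X_i,X_j\mid G,Y)/r_i.$$
The predictable quadratic variation therefore grows at rate at least $\sinh^2(2\ell)e^{-2\ell}\|\operatorname{Cov}\|^2$. Its total expectation is at most $n$, and
$$\sinh^2(2\ell)e^{-2\ell}=\frac{4\rho^2e^{2\ell}}{(1+\rho)^4}\ge\frac{\rho^2e^{2\ell}}4.\qquad∎$$

### A.3 Proof of Theorem 3.1

We use Proposition 4.3, whose proof below does not depend on this subsection.

**Path divergence.** The first term of (2) is at most $ne^{-4T}=o(1)$. With $d=\log(\hat r_i/r_i)$, the integrand is
$$r_i(e^d-1-d)\le\tfrac12d^2\max(r_i,\hat r_i).$$
The log-rate is $-2Y_i\operatorname{atanh}(\rho\tanh h_i)$. It is $2\rho$-Lipschitz in the field, and its absolute value is at most $2\min(\ell,|h_i|)$.

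If $|h_i|\le L$, clipping does not increase the error in the field. The integrand is then at most
$$2\rho^2\min(e^{2\ell},e^{2L})\,(\Gamma_i(\hat v)-h_i)^2.$$

If $|h_i|>L$, the integrand is at most $8\rho^2h_i^2e^{2|h_i|}$. We have $\tanh h_i=\mathbb E[\tanh\partial_iH(X)\mid G,Y_{-i}]$ and $X_i\partial_iH(X)\sim N(c,c)$. Jensen's inequality gives $\mathbb E\cosh(sh_i)\le e^{sc+s^2c/2}$ for $s>0$. So this case contributes $n\exp(-\Omega(L^2))=o(1)$ in total.

Since $e^{2\ell}=\coth t$, Proposition 4.3 and (3) give
$$\mathbb E\,\mathrm{KL}(\mathsf P\|\mathsf Q)\le o(1)+C\int_0^\infty\rho^2\min(e^{2\ell},e^{2L})(1+n\chi_t)\,dt=O(L).\tag{4}$$

Rounding $t$ changes this bound by $o(1)$. Indeed, on $[t_0,T]$ all rates lie in $[n^{-3},n^3]$. The quantities $\log r_i$, $\chi_t$ and $e^{2\ell}$ are $O(n^4)$-Lipschitz in $t$, as is the law of $Y(t)$ in total variation.

**Rejection.** Let $\mathsf P'$ be the law of the forward process started from $\mu_G$ at time $t_0$. Comparing path densities gives
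$$w=\hat Z\,\frac{d\mathsf P'}{d\mathsf Q}.$$
No flip occurs before $t_0$ with probability $e^{-1/n}$, so $\mathsf P'\le2\mathsf P$.

Suppose that $\frac12\le\hat Z\le2$, which has probability $1-o(1)$. The negative part of $\log(d\mathsf P/d\mathsf Q)$ has $\mathsf P$-mean at most one. Markov's inequality therefore gives
$$\mathsf P'(w>\sqrt n)\le2\,\mathsf P\Big(\frac{d\mathsf P}{d\mathsf Q}>\frac{\sqrt n}4\Big)\le\frac{2(\mathrm{KL}(\mathsf P\|\mathsf Q)+1)}{\log(\sqrt n/4)}.$$
By (4), this tends to zero in probability.

An accepted path has law proportional to $\min(w,\sqrt n)\,\mathsf Q$. This law is within $\mathsf P'(w>\sqrt n)$ of $\mathsf P'$ in total variation, and $Y(t_0)\sim\mu_G$ under $\mathsf P'$. Each trial is accepted with probability at least $\mathsf P'(w\le\sqrt n)/(2\sqrt n)$. Hence some trial is accepted with probability $1-o(1)$. ∎

### A.4 Proofs of Theorem 3.2 and Proposition 3.3

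Condition on the output of $W$, and let $a$ be half the absolute log-likelihood ratio. Changing measure to a centered Gaussian shows that $\mathrm{mmse}_W(\gamma)=\mathbb E_aM(a,\gamma)$, where
$$M(a,\gamma)=\frac{e^{-\gamma/2}}{\cosh a}\,\mathbb E\operatorname{sech}(a+\sqrt\gamma Z),\qquad-\partial_\gamma M(a,\gamma)=\frac{e^{-\gamma/2}}{\cosh a}\,\mathbb E\operatorname{sech}^3(a+\sqrt\gamma Z).\tag{5}$$
The second formula follows from the heat equation and $\operatorname{sech}''=\operatorname{sech}-2\operatorname{sech}^3$.

Suppose that $\gamma=\gamma_W\in(0,c)$, and put $y=\mathrm{mmse}_W(\gamma)$. The map $S_W$ lies above the diagonal to the left of its least fixed point. Therefore
$$1\ge S_W'(\gamma)=\frac{(p-1)\gamma\,|\mathrm{mmse}_W'(\gamma)|}{1-y},\qquad(p-1)\log\frac1{1-y}=\log\frac c\gamma.\tag{6}$$

**Theorem 3.2.** Suppose that $\gamma$ lies in the stated interval, and put $\kappa=\eta/4$.

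If $a>(1-\kappa)\gamma$, then $M(a,\gamma)\le\operatorname{sech}^2a\le4p^{-1-\eta/2}$.

If $a\le(1-\kappa)\gamma$, then (5) and $\gamma\ge1$ give
$$\frac{-\partial_\gamma M}M=\frac{\int\operatorname{sech}^3(z)\,e^{za/\gamma-z^2/(2\gamma)}dz}{\int\operatorname{sech}(z)\,e^{za/\gamma-z^2/(2\gamma)}dz}\ge\frac{2e^{-3/2}\operatorname{sech}^3(1)}{4/\kappa}=:\kappa_1.$$

Averaging over $a$ yields $|\mathrm{mmse}_W'(\gamma)|\ge\kappa_1(y-4p^{-1-\eta/2})$. By the second part of (6), $py$ is bounded below by a positive constant depending only on $\eta$. Hence $S_W'(\gamma)\ge\kappa_2\log p$ for some $\kappa_2=\kappa_2(\eta)>0$. This contradicts (6) for large $p$. ∎

**Proposition 3.3.** For erasures, $\mathrm{mmse}_W(\gamma)$ is a multiple of $M(0,\gamma)$. For Gaussian noise, it equals $M(0,\gamma+s)$ for some $s\ge0$. The function $\mathbb E\operatorname{sech}(\sqrt\gamma Z)$ decreases in $\gamma$, so $|\mathrm{mmse}_W'|\ge y/2$ in both cases.

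Using $y/(1-y)\ge\log\frac1{1-y}$ in (6), we obtain $1\ge\frac\gamma2\log\frac c\gamma$. If $c>2e$, this inequality fails on a neighborhood of $\gamma=c/e$. ∎

### A.5 Proof of Proposition 3.4

By symmetry, condition on the channel output being $+1$, so that $\mathbb E\xi=\rho$. For $\gamma\le c$, define
$$V_\gamma=\tanh(\ell+\gamma\xi+\sqrt\gamma Z),\qquad f=(1-V_\gamma)/2.$$
Then $f$ is the posterior probability that $\xi=-1$. The inequality $(1+a)^{-1}\le a^{-\eta}$ gives
$$\mathbb Ef^2=\varepsilon\,\mathbb E[f\mid\xi=-1]\le\varepsilon\exp\big(-2\eta\ell+2\eta(1+\eta)\gamma\big).$$

Suppose that $\varepsilon\le\varepsilon_0$. Then $e^{-2\ell}\le2\varepsilon_0$. Since $2(1+\eta)\gamma\le(1-\eta)\log p$, we obtain
$$\mathbb EV_\gamma=\rho,\qquad\mathbb E(V_\gamma-\rho)^2\le4\mathbb Ef^2\lesssim\sigma^{10}/p.\tag{7}$$
By (5), $|\mathrm{mmse}'|=\mathbb E(1-V_\gamma^2)^2\le16\mathbb Ef^2$. Thus $S'\lesssim\sigma^{10}$.

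At $\varepsilon=\varepsilon_0$, the error is $4\varepsilon_0-4\mathbb Ef^2\ge3\varepsilon_0$. More noise cannot reduce it, so
$$\mathbb EV_\gamma^2\le1-3\varepsilon_0\qquad\text{for }\varepsilon\ge\varepsilon_0.\tag{8}$$
In this range $S'\le cp(1-3\varepsilon_0)^{p-2}$, which tends to zero as $p\to\infty$. ∎

### A.6 Proof of Lemma 4.1

By symmetry, it suffices to treat coordinate $n$. Condition on the cavity data and on $Y_n$. Let $\langle\cdot\rangle$ denote the average over independent samples from the cavity posterior. Write $m^0$ for its mean, and put
$$k=p-1,\qquad q^0=\|m^0\|^2/n,\qquad\chi=\|\operatorname{Cov}^0\|^2/n^2.$$

Let $g=(G_{J\cup\{n\}})_{|J|=k}$ and $R(v)=\lambda\sum_Jg_Jv_J$. Write the associated symmetric multilinear form as $R(v^1,\dots,v^k)=g\cdot\phi(v^1,\dots,v^k)$. For vectors in the cube,
$$\phi(v^1,\dots,v^k)\cdot\phi(z^1,\dots,z^k)=\frac c{k!}\sum_{\pi\in S_k}\prod_a\frac{v^a\cdot z^{\pi(a)}}n+O(1/n).\tag{9}$$

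The conditional law of $g$ has density $\Lambda$ with respect to the standard Gaussian, where
$$\Lambda=\sum_{s=\pm1}\pi_s\Lambda_s,\qquad\pi_s=\frac{1+s\rho Y_n}2,\qquad\Lambda_s=\langle e^{sR(x)-c/2}\rangle.$$
By Jensen's inequality, $\Lambda_s$ and $\Lambda$ have bounded positive and negative moments of every order.

Until the last step, take $g$ to be standard Gaussian. Write $U\approx V$ if $\|U-V\|_{L^s}^2=O(\chi+1/n)$ for every fixed $s<\infty$. Let $\mathcal E(\Phi)=\exp(g\cdot\Phi-\Phi\cdot\Phi/2)$.

**Lemma A.1.** *Let $\Phi=\sum_j\theta_j\phi(x^{a_{j1}},\dots,x^{a_{jk}})$ be a fixed finite combination with bounded complex coefficients, where $x^1,\dots,x^k$ are cavity samples. Let $\Phi^0$ be obtained by replacing every sample by $m^0$. If $\psi$ is a fixed smooth function of the overlaps $(x^a\cdot x^b/n)_{a<b}$, then*
$$\langle\psi\,\mathcal E(\Phi)\rangle\approx\psi(q^0,\dots,q^0)\,\mathcal E(\Phi^0).$$

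*Proof.* The noise operator with correlation $\alpha$ sends $\mathcal E(\Phi/\alpha)$ to $\mathcal E(\Phi)$. By hypercontractivity, it therefore suffices to treat $L^2$.

Expand the squared norm using two independent groups of samples $x,x'$ and the identity $\mathbb E\,\mathcal E(\Phi)\mathcal E(\Phi')=e^{\Phi\cdot\Phi'}$. Define the following centered quantities:

- $A$ lists $(x^a-m^0)\cdot m^0/n$ and $x^a\cdot x^b/n-q^0$ for $a<b$.
- $A'$ lists the same quantities for $x'$.
- $B$ lists $(x^a-m^0)\cdot(x'^b-m^0)/n$.

By (9), the squared norm equals $\langle\Psi(A,A',B)\rangle+O(1/n)$. The function $\Psi$ is smooth, with derivatives bounded uniformly in $q^0$ on the relevant compact set.

When $A=0$ and $B=0$, all overlaps involving the first group agree with those of $m^0$, so the four terms of the square cancel. Thus $\Psi(0,A',0)=0$, and likewise $\Psi(A,0,0)=0$.

We have $\langle A\rangle=0$, and $B$ has mean zero given either group. Moreover $\langle\|B\|^2\rangle=O(\chi)$. Since $m^0\cdot\operatorname{Cov}^0m^0/n^2\le\sqrt\chi$, we also have $\langle\|A\|^2\rangle=O(\sqrt\chi)$.

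Taylor's theorem gives smooth functions $f_{ij},f_l$ such that
$$\Psi=\sum_{i,j}A_iA'_jf_{ij}(A,A')+\sum_lB_lf_l(A,A')+O(\|B\|^2).$$
Write each of these functions as
$$f(A,A')=f(A,0)+f(0,A')-f(0,0)+O(\|A\|\|A'\|).$$
The first three terms contribute zero to $\langle\Psi\rangle$, by independence and centering. The remainder contributes
$$O\big(\langle\|A\|^2\rangle^2+\langle\|B\|^2\rangle^{1/2}\langle\|A\|^2\rangle+\langle\|B\|^2\rangle\big)=O(\chi).\qquad∎$$

Put $z=R(m^0)$ and $\Lambda_s^0=\exp(sz-c(q^0)^k/2)$. Lemma A.1 gives $\Lambda_s\approx\Lambda_s^0$.

Next fix signs $s_1,\dots,s_k$ with sum $s_*$, and apply the lemma to
$$\Phi=\theta\,\phi(x^1,\dots,x^k)+\sum_as_a\phi(x^a,\dots,x^a),\qquad\psi=e^{(\Phi\cdot\Phi-kc)/2}.$$
By (9), this $\psi$ is a smooth function of the overlaps up to an error $O(1/n)$. When all off-diagonal overlaps equal $q^0$, the vector $\phi(x^1,\dots,x^k)$ has inner product $c(q^0)^{k-1}$ with each $\phi(x^a,\dots,x^a)$. Hence, uniformly for $|\theta|=1$,
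$$\Big\langle e^{\theta R(x^1,\dots,x^k)}\prod_ae^{s_aR(x^a)-c/2}\Big\rangle\approx\exp\Big(\theta z+\theta\,b(q^0)\frac{s_*}k+\theta^2a_0\Big)\prod_a\Lambda^0_{s_a},$$
where $a_0$ is bounded and depends only on $q^0$. Cauchy's formula for the derivative at $\theta=0$ gives
$$\Big\langle R(x^1,\dots,x^k)\prod_ae^{s_aR(x^a)-c/2}\Big\rangle\approx\Big(z+b(q^0)\frac{s_*}k\Big)\prod_a\Lambda^0_{s_a}.\tag{10}$$
The lemma also gives
$$\big\langle(x^1\cdot x^2/n)\,e^{sR(x^1)+s'R(x^2)-c}\big\rangle\approx q^0\Lambda_s^0\Lambda_{s'}^0.\tag{11}$$

By Bayes' rule,
$$h_n=\tfrac12\log\frac{\Lambda_+}{\Lambda_-},\qquad m_n=\frac{\sum_ss\pi_s\Lambda_s}\Lambda,\qquad m_j=\frac{\sum_s\pi_s\langle x_je^{sR(x)-c/2}\rangle}\Lambda\quad(j<n).$$
Hölder's inequality and the moment bounds allow us to take products, reciprocals and logarithms in these approximations. Summing (10) and (11) over the signs, with weights $\pi$, yields
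$$h_n\approx z,\qquad q(m)\approx q^0,\qquad\partial_nH(m)=R(m)\approx z+b(q^0)m_n.$$
Therefore $\Delta_n\approx0$. Under the planted law, its conditional second moment is at most $\|\Lambda\|_{L^2}\|\Delta_n\|_{L^4}^2=O(\chi+1/n)$. Averaging and summing over coordinates completes the proof. ∎

### A.7 Proof of Lemma 4.2

Multiply coordinate $i$ by $Y_i$, and $G_e$ by $Y_e$. We may then assume that $Y=\mathbf1$ and that the $X_i$ are independent with mean $\rho$. Let $H^0$ be the Hamiltonian with couplings $G^0$. Write $(p)_r=p(p-1)\cdots(p-r+1)$.

**Step 1: Norm bounds.** For a symmetric $p$-tensor $S$,
$$\operatorname{Var}\Big(\lambda\sum_eG_e^0S_e\Big)\le\frac{\lambda^2}{p!}\|S\|^2=(1+o(1))\beta^2n^{1-p}\|S\|^2.\tag{12}$$
The planted part $|\lambda^2\sum_eX_eS_e|$ is at most $(1+o(1))\beta^2n^{1-p/2}\|S\|$.

Take a union bound over a $1/(2p)$-net of the sphere in each of the $p$ tensor slots. With probability $1-e^{-\Omega(n)}$, for all $v$ and $r\in\{1,2,3\}$,
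$$\|\nabla^rH(v)\|_{\rm op}\le p^{r+1}n^{1-r/2}q(v)^{(p-r)/2}.\tag{13}$$
The same bound holds for an unplanted Hamiltonian.

**Step 2: Locating $m$ and $u$.** Let $V^*=\tanh(\ell\mathbf1+\nabla H(X))$. Its $i$th entry is the posterior mean of $X_i$ when all other spins are also revealed. Hence $m=\mathbb E[V^*\mid G,Y]$.

We have $\nabla H(X)=cX+\nabla H^0(X)$. The Gaussian part has coordinate variances $c$ and covariance of operator norm $O(1)$. So each $V_i^*$ is distributed as $V_c$ in A.5. By the Poincaré inequality and independence of the $X_i$, empirical averages of Lipschitz functions of the $V^*_i$ have variance $O(1/n)$. Their conditional expectations given $(G,Y)$ have no larger variance.

Similarly,
$$\partial_iH(\rho\mathbf1)=c\rho^{p-1}(\mathbf1\cdot X/n)^{p-1}X_i+\rho^{p-1}\partial_iH^0(\mathbf1)+O(1/n).$$
Thus the empirical averages for $u$ agree with those of $V_\gamma$ at $\gamma=c\rho^{2p-2}$, up to $O(n^{-1/2})$ in $L^2$.

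Apply Jensen's inequality to $m$, followed by (7), (8) and Chebyshev's inequality. With probability $1-O(1/n)$, the following statements hold.

- If $\varepsilon>\varepsilon_0$, then $q(m)\le1-\varepsilon_0$.
- If $\varepsilon\le\varepsilon_0$, then $m\in\mathcal K_0$, and at most $2\varepsilon_0n$ entries of $X$ equal $-1$. Moreover, $u$ satisfies the constraints of $\mathcal K_0$ with $\omega/2$ and $\sigma^8/4$ in place of $\omega$ and $\sigma^8$.

In the second case, $\mathcal K$ contains every point of $[-1,1]^n$ within $\ell_\infty$ distance $\omega/2$ of $u$. In the first case, it contains $[-\frac12,\frac12]^n$.

**Step 3: Large noise.** It suffices to bound the Hessian inside the open cube, since convexity extends to the boundary by continuity. Put $D_i(v)=1-v_i^2$, $\|\delta\|_v^2=\sum_i\delta_i^2/D_i(v)$ and $\bar\delta=\mathbf1\cdot\delta/\sqrt n$. For a unit vector $\delta$ and $q=q(v)$,
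$$\delta^{\mathsf T}\nabla^2F(v)\delta=\|\delta\|_v^2-\delta^{\mathsf T}\nabla^2H(v)\delta+b(q)+\frac{2b'(q)}n(v\cdot\delta)^2+\zeta\bar\delta^2.\tag{14}$$

Suppose that $q\le1-\varepsilon_0$. By (13), the negative terms are bounded by a power of $p$ times $\exp(-(\log p)^2/3)$. Since $\|\delta\|_v^2\ge1$, the lemma follows for $\varepsilon>\varepsilon_0$.

From now on, assume that $\varepsilon\le\varepsilon_0$. For $v\in\mathcal K_0$, the constraints and $D_i\le2(1-v_i)$ give
$$\|\mathbf1-v\|_1\le3\varepsilon_0n,\qquad\sum_iD_i(v)^2\le12\sigma^8n/p,\qquad|q(v)-\rho^2|\le3\sigma^8/p.\tag{15}$$
On this range of $q$, we have $b\lesssim1$ and $|b'|\lesssim p$.

**Step 4: Decoupling the Hessian from $u$.** Let $\Pi_1$ be the orthogonal projection of the couplings onto arrays of the form $e\mapsto\sum_{i\in e}\alpha_i$. The vector $u$ depends only on $X$ and $\Pi_1G^0$.

Let $G'$ be an independent copy of $G^0$, and set $z=\Pi_1(G^0-G')$. The couplings $G^0-z$ are standard Gaussian and independent of $(X,u)$. Call their Hamiltonian $\tilde H$.

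With probability $1-e^{-\Omega(n)}$, we have $\|z\|^2\le4n$. Write $z_e=\sum_{i\in e}\alpha_i$. Since $\|z\|^2\ge\binom{n-2}{p-1}\|\alpha\|^2$, the vector $a=\lambda n^{p-2}\alpha$ has norm $O(n^{-1/2})$.

For $v$ in the cube and $j\ne l$, the $(j,l)$ Hessian entry of $\lambda\sum_ez_ev_e$ equals
$$\kappa_1(a_j+a_l)+\kappa_2+O\big((|a_j|+|a_l|)/n+n^{-2}\big).$$
Here $\kappa_1=O(1)$ and $\kappa_2=O(1/n)$ do not depend on $j,l$. To see this, note that deleting two variables changes an elementary symmetric polynomial of degree $d$ by $O(n^{d-1})$.

The corresponding entry of the planted part is $X_jX_l\tau_v/n+O(n^{-2})$, where $\tau_v=c(p-1)(X\cdot v/n)^{p-2}$. The diagonal entries of both matrices vanish.

Let $\Pi$ be the projection onto $\mathbf1^\perp$, and put $v^\circ=\rho\mathbf1+\Pi v$. For $v\in\mathcal K_0$, we have $\|v-v^\circ\|\le\omega\sqrt n$. Define $\mathcal H(v)=\Pi\nabla^2\tilde H(v^\circ)\Pi$. The two entry estimates and (13) for $\tilde H$ give
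$$\begin{aligned}\delta^{\mathsf T}\nabla^2H(v)\delta'={}&\delta^{\mathsf T}\mathcal H(v)\delta'+\frac{\tau_v}n\big((X-\mathbf1)\cdot\delta\big)\big((X-\mathbf1)\cdot\delta'\big)\\&+O\big(|\bar\delta|\|\delta'\|+|\bar\delta'|\|\delta\|+(\omega+n^{-1/2})\|\delta\|\|\delta'\|\big).\end{aligned}\tag{16}$$

**Step 5: Increment bounds.** Let $A$ be an $r$-tensor on $\mathbf1^\perp$. Expand $(v^\circ)^{\otimes(p-r)}$ according to the number $j$ of factors $\Pi v$. After symmetrization, terms with different $j$ are orthogonal, as are different placements of the factors $\mathbf1$. Hence
$$\|\mathrm{Sym}(A\otimes(v^\circ)^{\otimes(p-r)})\|^2\le\|A\|^2n^{p-r}\sum_j\frac{\binom{p-r}j^2}{\binom p{r+j}}\rho^{2(p-r-j)}q(\Pi v)^j.$$
Use $\binom p{r+j}\binom{r+j}j=\binom pr\binom{p-r}j$ and $\binom{r+j}j\le(r+1)^j$. Then (12) gives
$$\operatorname{Var}\nabla^r\tilde H(v^\circ)[A]\le(1+o(1))\beta^2r!\,(p)_r\,n^{1-r}\|A\|^2\big(\rho^2+(r+1)\sigma^8/p\big)^{p-r}.$$

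Put $\tau=c(p-1)\rho^{2p-4}$, so that $\tau(1-\rho^2)=b(\rho^2)$. Take $r=2$, and then take $r=3$ along a segment. For symmetric matrices $A$ and $v,v'\in\mathcal K_0$, we obtain
$$\operatorname{Var}\mathcal H(v)[A]\le\frac{2\tau(1+\sigma)}n\|A\|^2,\qquad\operatorname{Var}\big(\mathcal H(v)-\mathcal H(v')\big)[A]\lesssim\frac{p^2}{n^2}\|A\|^2\|v-v'\|^2.\tag{17}$$

We also need an elementary bound for a standard Gaussian vector $g$. For $s\ge p^{-2}$, splitting at $g_i^2=8\log p$ gives
$$\mathbb E\sup_{\|a\|_\infty\le2,\ \|a\|_1\le sn}\sum_i|a_i|(1+g_i^2)\lesssim sn.\tag{18}$$

**Step 6: Convexity.** Condition on $(X,u)$ with $u\in\mathcal K_0$. Define
$$U_1=\sup_{v\in\mathcal K\cap(-1,1)^n,\ \|\delta\|=1}\Big\{\delta^{\mathsf T}\mathcal H(v)\delta-(1-\sqrt\sigma)\|\delta\|_v^2\Big\}.$$
Unit vectors satisfy $\|\delta\delta^{\mathsf T}-\delta'\delta'^{\mathsf T}\|^2\le2\|\delta-\delta'\|^2$. Combine this with (17) and $(x+y)^2\le(1+\sigma)x^2+(1+1/\sigma)y^2$. The increments of $\delta^{\mathsf T}\mathcal H(v)\delta$ are then dominated by those of
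$$2\alpha_1\,g\cdot\delta+\alpha_2\,g'\cdot(v-u),\qquad\alpha_1=(1+\sigma)\sqrt{\tau/n},\quad\alpha_2\lesssim\frac p{n\sqrt\sigma},$$
where $g,g'$ are independent standard Gaussian vectors. By (18), the expected supremum of the second term is $\lesssim\sqrt\sigma$.

For the first term, write $\|\delta\|_v^2=\frac12+\sum_i\delta_i^2(1/D_i-\frac12)$. Since $(1/D-\frac12)^{-1}\le D+D^2$ for $0<D\le1$, completing the square gives
$$2\alpha_1g\cdot\delta-(1-\sqrt\sigma)\|\delta\|_v^2\le-\frac{1-\sqrt\sigma}2+\frac{\alpha_1^2}{1-\sqrt\sigma}\sum_ig_i^2\big(D_i(v)+D_i(v)^2\big).$$
The function $D_i+D_i^2$ is $6$-Lipschitz in $v_i$. By (18), replacing $v$ by $u$ changes the expected supremum of the right side by $\lesssim\sigma$. We also have $\sum_iD_i(u)\le(1-\rho^2+2\omega)n$, and (15) bounds $\sum_iD_i(u)^2$.

Sudakov–Fernique now gives $\mathbb EU_1-b(\rho^2)+\frac12\lesssim\sqrt\sigma$. Each variable in the supremum has variance $O(1/n)$. So, with probability $1-e^{-\Omega(n)}$,
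$$U_1\le b(\rho^2)-0.4.\tag{19}$$

For the planted term, two applications of Cauchy–Schwarz and (15) give
$$\frac{|\tau_v|}n\big((X-\mathbf1)\cdot\delta\big)^2\le\frac{4cp}n\|\delta\|_v^2\sum_{i:X_i=-1}D_i(v)\lesssim\sigma^4\|\delta\|_v^2.$$
For large $p$, this is at most $\sqrt\sigma\|\delta\|_v^2$.

Finally, $|b(q)-b(\rho^2)|\lesssim\sigma^8$ and $(v\cdot\delta)^2/n\le2\bar\delta^2+2\sigma^8/p$. Substitute these estimates, (16) and (19) into (14). For large $p$,
$$\delta^{\mathsf T}\nabla^2F(v)\delta\ge0.35-O(|\bar\delta|+\omega+n^{-1/2})+\zeta\bar\delta^2.$$
This is at least $\frac14$ when $\omega$ is small and $\zeta,n$ are large.

**Step 7: The posterior mean lies in $\mathcal K$.** Let $U_2$ be the supremum of $\delta^{\mathsf T}\mathcal H(v)\delta'$ over $v\in\mathcal K_0$ and $\delta,\delta'\in\mathcal K_0-\mathcal K_0$. These differences have Euclidean norm at most $2\sigma^4\sqrt{n/p}$ and $\ell_1$ norm at most $6\varepsilon_0n$.

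By (17), the standard deviation of an increment is $\lesssim\sigma^4$ times the Euclidean distance between the two triples $(v,\delta,\delta')$. Sudakov–Fernique, (18) and Gaussian concentration give $U_2\lesssim\sigma^4n/p$ with probability $1-e^{-\Omega(n)}$.

Suppose that $\|\Delta\|\le\omega\sqrt n$. Put $\delta=m-\rho\mathbf1$ and $\delta'=m-u$, so that $|\bar\delta|,|\bar\delta'|\le2\omega\sqrt n$. By the mean value theorem, for some $v\in\mathcal K_0$,
$$J:=(\operatorname{atanh}m-\operatorname{atanh}u)\cdot\delta'=\delta^{\mathsf T}\nabla^2H(v)\delta'-b(q(m))\,m\cdot\delta'+\Delta\cdot\delta'.$$
Apply (16) to the first term. The contributions are bounded as follows.

- The Gaussian part is at most $U_2$.
- The planted part is at most $(cp/n)\|X-\mathbf1\|^2\|\delta\|\|\delta'\|\lesssim\sigma^8n/p$.
- The second term is controlled by $b\lesssim1$ and $|m\cdot\delta'|\le2\sigma^8n/p+2\omega n$.
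- The remaining terms are $O(\omega n+\sqrt n)$.

Hence $J\le\sigma^3n/p$ for large $p$, small $\omega$ and large $n$.

By the mean value theorem again, $J=\sum_i(m_i-u_i)^2/d_i$ with $d_i\le2(1-m_i)+2(1-u_i)$. Cauchy–Schwarz and (15) give
$$\|m-u\|_1^2\le J\sum_id_i\le12\varepsilon_0\sigma^3n^2/p\le(\sigma n/p)^2.$$
Thus $m\in\mathcal K$. ∎

### A.8 Proof of Proposition 4.3

We have $\nabla F(m)=\Delta+\zeta(Y\cdot m/n-\rho)Y$. By Jensen's inequality, $\mathbb E(Y\cdot m/n-\rho)^2\le1/n$. Lemma 4.1 therefore gives
$$\mathbb E\|\nabla F(m)\|^2\le C(1+n\chi_t).$$

Suppose that (13) holds. Then $\Gamma$ is $O(1)$-Lipschitz on the cube, so
$$\|\Gamma(\hat v)-h\|\le C\|\hat v-m\|+\|\Delta\|.$$

If also the conclusions of Lemma 4.2 hold and $\|\Delta\|\le\omega\sqrt n$, then strong convexity gives
$$\tfrac18\|\hat v-m\|^2\le1+\|\nabla F(m)\|\,\|\hat v-m\|.$$
In this case $\|\hat v-m\|\le8\|\nabla F(m)\|+3$.

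Otherwise we use $\|\hat v-m\|^2\le4n$. By Lemma 4.2 and Markov's inequality, this case has probability $O(1/n+\chi_t)$.

Finally, (13) fails with probability $e^{-\Omega(n)}$. The vectors $\Gamma(\hat v)$ and $h$ have polynomially bounded fourth moments, so this event contributes $o(1)$. Adding the three contributions proves the proposition. ∎
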